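\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the decay estimates for sampled gradient flow control of second degree nonholonomic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Driftless control-affine systems whose time-varying vector fields and first-order Lie brackets span the state space are studied under the sampled oscillating feedback of Grushkovskaya and Zuyev. We give a short, self-contained proof of their theorem that, for a large gain and fast sampling, a potential satisfying a {\L}ojasiewicz-type inequality decays exponentially or polynomially up to a prescribed tolerance. As in the original proof, the data are assumed to be uniformly bounded on a family of sublevel sets of the potential, which must be closed. The argument consists of one integration by parts and one induction, common to both decay regimes. It also gives the full rate of the comparison equation and a smaller gain threshold, which cannot be lowered in the exponential case.
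\end{abstract}

\section{Introduction}

This paper is concerned with the control system
\begin{equation}\label{sys}
\dot x=\sum_{k=1}^m f_k(x,t)u_k,\qquad x\in D\subseteq\R^n,\quad u\in\R^m,\quad t\ge0,
\end{equation}
on an open set $D$. If the $f_k$ and their first-order Lie brackets span $\R^n$, then oscillating inputs can make~\eqref{sys} imitate the gradient system
\[
\dot x=-\gamma\nabla P(x,t),\qquad\gamma>0,
\]
even when $m<n$. Grushkovskaya and Zuyev~\cite{GZ23} constructed an explicit feedback of this kind, updated with a sampling period $\eps$. Their main convergence result~\cite[Theorem~2]{GZ23} deals with potentials $P\ge0$ such that $\|\nabla P\|^2\ge\mu P^\nu$.\footnote{All statements about~\cite{GZ23}, including the numbering, refer to its arXiv version of January 2023.} Under uniform bounds on the data, it says that a large $\gamma$ and a small $\eps$ make $P$ decay exponentially ($\nu=1$) or polynomially ($\nu>1$), up to a given tolerance $\rho$.

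The original proof combines a Gr\"onwall estimate with a Chen--Fliess expansion that has three remainder terms. This produces a nonlinear recursion for the sampled values of $P$. After an invariance argument, the recursion is solved by a geometric series if $\nu=1$. If $\nu>1$, it is handled by a convexity inequality, an entry time found by contradiction, and an analysis of the motion after that time. We shorten both halves of this proof:
\begin{itemize}
\item The displacement over one period comes from a single integration by parts with no boundary terms. Neither a series expansion nor Gr\"onwall's inequality is used.
\item The recursion is never solved. We follow the \emph{gap} between $P$ and the solution of $\dot z=-\gamma\mu z^\nu$. In one period the gap can grow only slightly, and above a fixed threshold it cannot grow at all. This gives global existence and both decay estimates at once.
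\end{itemize}
The conclusion is also stronger: the decay rate is that of $z$ itself, and every gain $\gamma>L_{Pt}/(\mu\rho^\nu)$ is admissible, where $L_{Pt}$ is the Lipschitz constant of $P$ in time. We assume explicitly that the relevant sublevel sets of $P$ are closed in $\R^n$. The proof in~\cite{GZ23} treats them as compact, although the statement there does not say so, and the theorem fails without some such condition.

Section~\ref{sec_rel} discusses earlier work, Section~\ref{sec_main} states the results, and Section~\ref{sec_ex} shows their limits by examples. The main theorem is proved in Appendices~\ref{app_aux}--\ref{app_main}. Appendix~\ref{app_stab} derives the stabilization theorem of~\cite{GZ23} from the same one-period estimate.

\subsection{Notations}

$\R^+$ -- the half-line $[0,+\infty)$;

$e_1,\dots,e_m$ -- the standard basis of $\R^m$;

$B_r(\xi)$, $\overline{B_r(\xi)}$ -- the open and closed Euclidean balls with center $\xi$ and radius $r$;

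$\nabla P$ -- the gradient of $P$ in $x$, written as a column;

$L_f\varphi=\frac{\partial\varphi}{\partial x}f$ -- the derivative of $\varphi$ along $f$ at a fixed time;

$[f_k,f_l]=L_{f_k}f_l-L_{f_l}f_k$ -- the Lie bracket.

\section{Related work}\label{sec_rel}

Sampled solutions of the type used in~\cite{CLSS} were combined with trigonometric feedback in~\cite{Z16} to stabilize second degree nonholonomic systems. The paper~\cite{GZ19} treats the tracking of a curve $x^*(t)$, which corresponds to $P=\|x-x^*(t)\|^2$ and time-independent vector fields. In that special case it already has the gain threshold of Section~\ref{ex_track}. The general theorem is due to~\cite{GZ23}. These proofs, like the later study of classical solutions~\cite{ZG25}, rest on Volterra or Chen--Fliess expansions. The recent paper~\cite{GHZ26} designs a state-dependent gain from a scalar comparison equation. It takes the one-period expansion as a hypothesis and iterates the resulting recursion up to an entry time.

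From~\cite{GZ23} we keep the controls and the plan of viewing one period as an inexact gradient step. The distinction between samples above and below a threshold also appears in~\cite{GZ19,GZ23}. The threshold there is a fixed level of $P$. Letting it move with $z(t)$ is what removes the remaining case analysis.

The tools themselves are classical. Lie brackets are extracted from oscillating inputs through integration by parts in the work of Kurzweil and Jarn\'{\i}k~\cite{KJ87} and Liu~\cite{Liu97}, and later in~\cite{DSEJ,SS19}. Our induction is a discrete form of the comparison principle~\cite[Section~3.4]{Kh}. The analysis of gradient descent under a gradient inequality goes back to Polyak~\cite{Po63}; see~\cite{CJSB,KMD} for perturbed and time-varying versions. None of these results is invoked in the proofs below.

\section{Control framework for second degree nonholonomic systems}\label{sec_main}

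\subsection{Definitions and assumptions}

\begin{definition}[$\pi_\eps$-solution, as in~\cite{GZ23}]
Let $t_0\ge0$, $\eps>0$, and $t_j=t_0+j\eps$. A \emph{$\pi_\eps$-solution} of~\eqref{sys} under a feedback $u^\eps(a(x,t),t)$ is a continuous curve $x(t)\in D$ with $x(t_0)=x^0$ that solves~\eqref{sys} on each interval $(t_j,t_{j+1})$ with the input $u^\eps(a(x(t_j),t_j),t)$. It is \emph{well-defined} if it exists for all $t\ge t_0$.
\end{definition}

The controls will depend on $P:D\times\R^+\to\R$ only through $\nabla P$. We therefore subtract from $P$ its lower bound, called $m_P$ in~\cite{GZ23}, and take $m_P=0$. Fix a level $c>0$ and put
\[
\mathcal L_t=\{x\in D: P(x,t)\le c\},\qquad \Omega=\{(x,t):t\ge0,\ x\in\mathcal L_t\}.
\]
Below, $M>0$ and $\theta,L_{Pt}\ge0$ are constants.

\begin{assumption}\label{as_f}
For all $i,k,l$, the maps $f_k$ and $L_{f_l}f_k$ are of class $C^1$ on $D\times\R^+$. On $\Omega$, we have $\|\partial_tf_k\|\le\theta$, and $f_k$, $L_{f_l}f_k$, $L_{f_i}L_{f_l}f_k$, $\partial_tL_{f_l}f_k$ are bounded in norm by $M$.
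\end{assumption}

\begin{assumption}\label{as_rank}
For some $S_1\subseteq\{1,\dots,m\}$ and $S_2\subseteq\{1,\dots,m\}^2$ with $|S_1|+|S_2|=n$, the matrix
\[
\mathcal F=\Big((f_i)_{i\in S_1}\ \ ([f_k,f_l])_{(k,l)\in S_2}\Big)
\]
is invertible on $\Omega$, and $\|\mathcal F^{-1}\|\le M$ there.
\end{assumption}

\begin{assumption}\label{as_P}
The function $P$ is continuous on $D\times\R^+$ and differentiable in $x$. On $\Omega$, we have $P\ge0$ and $\|\nabla P\|\le M$. Each $\nabla P(\cdot,t)$ is $M$-Lipschitz on $\mathcal L_t$, and
\begin{equation}\label{lip}
|P(x,t)-P(y,\tau)|\le M\|x-y\|+L_{Pt}|t-\tau|\quad\text{for }(x,t),(y,\tau)\in\Omega.
\end{equation}
\end{assumption}

\begin{assumption}\label{as_sets}
Each $\mathcal L_t$ is closed in $\R^n$, for instance compact.
\end{assumption}

\begin{remark}
The statement of~\cite[Theorem~2]{GZ23} leaves its set of initial states undefined. Its proof begins by taking the sets $\mathcal L_t$, with $c=P(x^0,t_0)+\rho$, as the family of compact subsets of $D$ to which Assumptions~1--3 of that paper and the gradient inequality are applied. In this setting Assumptions~\ref{as_f}--\ref{as_sets} hold with the same $L_{Pt}$, with $\theta=L_{ft}$, and with $M$ the largest of the other constants. We need neither convexity nor boundedness of $\mathcal L_t$. Section~\ref{ex_obst} shows that Assumption~\ref{as_sets} cannot be omitted.
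\end{remark}

\subsection{Convergence results}

Choose distinct positive integers $\kappa_{kl}$ for $(k,l)\in S_2$, and set $\omega_{kl}=2\pi\kappa_{kl}/\eps$. In vector form, the feedback~\cite[(6)--(8)]{GZ23} is
\begin{align}
u^\eps(a,t)&=\sum_{i\in S_1}a_ie_i+\sum_{(k,l)\in S_2}\sqrt{2\omega_{kl}|a_{kl}|}\,\big(\sign(a_{kl})\,e_k\cos\omega_{kl}t+e_l\sin\omega_{kl}t\big),\label{ctrl}\\
a(x,t)&=\big((a_i)_{i\in S_1},(a_{kl})_{(k,l)\in S_2}\big)^\top=-\gamma\,\mathcal F^{-1}(x,t)\nabla P(x,t).\label{coef}
\end{align}
All $\pi_\eps$-solutions below refer to this feedback. We first describe a single period.

\begin{lemma}\label{lem_step}
Let Assumptions~\ref{as_f}--\ref{as_sets} hold, and let $\gamma,\eta>0$. There are $\eps_0,C>0$ with the following property. If $0<\eps\le\eps_0$ and $P(\xi,s)\le c-\eta$, then the solution of~\eqref{sys} with $x(s)=\xi$ and input $u^\eps(a(\xi,s),t)$ exists on $[s,s+\eps]$, its graph lies in $\Omega$, and, with $g=\|\nabla P(\xi,s)\|$,
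\begin{align}
\|x(t)-\xi\|&\le C\sqrt{\eps g}\qquad\text{for }t\in[s,s+\eps],\label{move}\\
P(x(s+\eps),s+\eps)-P(\xi,s)&\le-\eps(\gamma g^2-L_{Pt})+C\eps^{3/2}(g+\theta)^2.\label{descent}
\end{align}
\end{lemma}

Appendix~\ref{app_step} contains the proof. The main result is the following.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{as_f}--\ref{as_sets} hold, and suppose that
\begin{equation}\label{PL}
\|\nabla P\|^2\ge\mu P^\nu\quad\text{on }\Omega
\end{equation}
with $\mu>0$ and $\nu\ge1$. Let $\rho>0$ and
\begin{equation}\label{gain}
\gamma>\frac{L_{Pt}}{\mu\rho^\nu}.
\end{equation}
Then there is an $\bar\eps>0$ such that, for all $\eps\in(0,\bar\eps)$ and all initial data with $P_0:=P(x^0,t_0)\le c-\rho$, the $\pi_\eps$-solution is well-defined and
\begin{equation}\label{main}
P(x(t),t)\le z(t)+\rho\quad\text{for all }t\ge t_0.
\end{equation}
Here $z$ solves $\dot z=-\gamma\mu z^\nu$, $z(t_0)=P_0$. Thus $z\equiv0$ if $P_0=0$, and otherwise
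\begin{itemize}
\item[I)] $z(t)=P_0e^{-\mu\gamma(t-t_0)}$ if $\nu=1$;
\item[II)] $z(t)=\big(P_0^{1-\nu}+\mu\gamma(\nu-1)(t-t_0)\big)^{\frac1{1-\nu}}$ if $\nu>1$.
\end{itemize}
\end{theorem}

Appendix~\ref{app_main} contains the proof. The theorem in its original form follows at once.

\begin{corollary}[{\cite[Theorem~2]{GZ23}}]\label{cor_orig}
Let Assumptions~\ref{as_f}--\ref{as_sets} and~\eqref{PL} hold with $\mu>0$ and $\nu\ge0$, and let $P_0<c$. For any $\rho,\gamma^*>0$ there is a $\bar\gamma>\gamma^*$ such that, for each $\gamma>\bar\gamma$ and all sufficiently small $\eps$, the $\pi_\eps$-solution is well-defined and satisfies, for all $t\ge t_0$,
\begin{itemize}
\item[I)] $P(x(t),t)\le P_0e^{-\mu\gamma^*(t-t_0-\eps)}+\rho$ if $\nu=1$;
\item[II)] $P(x(t),t)\le\big(P_0^{1-\nu}+\mu\gamma^*(\nu-1)(t-t_0-\eps)\big)^{\frac1{1-\nu}}+\rho$ if $\nu>1$,
\end{itemize}
where the first term in II) is read as $0$ if $P_0=0$.
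\end{corollary}

\begin{proof}
Decreasing $\rho$ strengthens the claim, so assume $\rho\le c-P_0$. For $\nu\ge1$, take any $\bar\gamma>\max\{\gamma^*,L_{Pt}/(\mu\rho^\nu)\}$ and use $\gamma(t-t_0)\ge\gamma^*(t-t_0-\eps)$ in Theorem~\ref{thm_main}. The base in II) is positive once $\eps\mu\gamma^*(\nu-1)<c^{1-\nu}$. For $\nu<1$ only existence is claimed. Then $P^\nu\ge c^{\nu-1}P$ on $\Omega$, so the case $\nu=1$ applies with $\mu c^{\nu-1}$ in place of $\mu$.
\end{proof}

\begin{remark}
The gain required in~\cite[Remark~1]{GZ23} is $\gamma^*+4^\nu L_{Pt}/(\mu\rho^\nu)$ plus a term caused by the time dependence of the $f_k$. In Theorem~\ref{thm_main} the vector fields affect only $\bar\eps$.
\end{remark}

\subsection{Stabilization problem}

For time-independent data, the error in~\eqref{descent} is proportional to $g^2$, and no tolerance is needed.

\begin{theorem}\label{thm_stab}
Let $f_k$ and $P$ be independent of $t$ and of class $C^2$ on $D$. Suppose that $\mathcal L=\{x\in D:P(x)\le c\}$ is compact and that $\mathcal F$ is invertible on $\mathcal L$. Let $\gamma>0$ and $c_0<c$. For all sufficiently small $\eps$:
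\begin{itemize}
\item[I)] every $\pi_\eps$-solution with $P(x^0)\le c_0$ is well-defined, stays in $\mathcal L$, and approaches the set of critical points of $P$ in $\mathcal L$, and $P(x(t))$ tends to a critical value;
\item[II)] if $x^*$ is the only critical point in $\mathcal L$ and $P(x^*)<c_0$, then $x^*$ is asymptotically stable in the sense of $\pi_\eps$-solutions.
\end{itemize}
\end{theorem}

Appendix~\ref{app_stab} contains the proof. The hypotheses of~\cite[Theorem~3]{GZ23} make $x^*$ the only critical point and every set $\{P\le P(y)\}$, $y\in D$, compact. Hence that theorem is assertion~II) with $c=P(y)$, $y\ne x^*$. Assertion~I) is also known, see the discussion of~\cite[Theorem~1]{GZ23}. The latter theorem further claims that the limit is the value of $P$ at a local minimum, which is not true in general (Section~\ref{ex_stab}).

\subsection{Trajectory tracking problem}

The next statement gives the decay estimates of~\cite[Theorem~4]{GZ23} for initial data in a sublevel set.

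\begin{corollary}
Let Assumptions~\ref{as_f}--\ref{as_sets} and~\eqref{PL} hold with $\mu>0$ and $\nu\ge1$. Suppose that, for a curve $x^*(t)$ and constants $\alpha,\beta,p,q>0$,
\[
\alpha\|x-x^*(t)\|^p\le P(x,t)\le\beta\|x-x^*(t)\|^q\quad\text{on }\Omega.
\]
Let $\rho>0$ and $c_0<c$. For each sufficiently large $\gamma$ and all sufficiently small $\eps$, every $\pi_\eps$-solution with $P_0\le c_0$ is well-defined and satisfies
\[
\|x(t)-x^*(t)\|\le\big(z(t)/\alpha\big)^{1/p}+\rho\quad\text{for all }t\ge t_0.
\]
In the formulas for $z$, one may replace $P_0$ by $\beta\|x^0-x^*(t_0)\|^q$.
\end{corollary}

\begin{proof}
By uniform continuity, there is a $\rho'\in(0,c-c_0]$ such that $((y+\rho')/\alpha)^{1/p}\le(y/\alpha)^{1/p}+\rho$ for all $y\in[0,c]$. Apply Theorem~\ref{thm_main} with the tolerance $\rho'$, and note that $z(t)$ increases with $P_0$.
\end{proof}

\section{Examples}\label{sec_ex}

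The first two examples use the unicycle on $D=\R^3$:
\[
f_1=(\cos x_3,\sin x_3,0)^\top,\qquad f_2=(0,0,1)^\top,\qquad[f_1,f_2]=(\sin x_3,-\cos x_3,0)^\top.
\]
With $S_1=\{1,2\}$ and $S_2=\{(1,2)\}$, the matrix $\mathcal F$ is orthogonal, and Assumptions~\ref{as_f} and~\ref{as_rank} hold.

\subsection{Stabilization problem}\label{ex_stab}

The potential $P=x_1^2+x_2^2+3x_3^4+4x_3^3+1$ has compact sublevel sets. Its only local minimum is $P(0,0,-1)=0$. Start from the noncritical point $x^0=(0,0,1)^\top$. Then $a_1=a_{12}=0$ at all samples, the solution stays on the $x_3$-axis, and $y_j=x_3(t_j)$ obeys
\[
y_{j+1}=y_j-12\eps\gamma y_j^2(1+y_j).
\]
If $24\eps\gamma<1$, then $y_j$ decreases to $0$ and $P(x(t))\to1$. So the critical value in Theorem~\ref{thm_stab} need not be attained at a local minimum.

\subsection{Trajectory tracking}\label{ex_track}

Let $P=\|x-x^*(t)\|^2$ with $x^*(t)=(t,0,0)^\top$, and let $c=\rho$, $t_0=0$, $x^0=0$. Theorem~\ref{thm_main} applies with $\mu=4$, $\nu=1$, and $L_{Pt}=2\sqrt\rho$. For $\gamma>1/(2\sqrt\rho)$ and small $\eps$, it gives $P(x(t),t)\le\rho$.

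Here the solution stays on the $x_1$-axis, and the lag $y_j=t_j-x_1(t_j)$ obeys $y_{j+1}=(1-2\eps\gamma)y_j+\eps$. For $\eps\gamma<1$ we get $P(x(t_j),t_j)\to1/(4\gamma^2)$, which exceeds $\rho$ whenever $\gamma<1/(2\sqrt\rho)$. Thus the threshold~\eqref{gain} cannot be lowered for $\nu=1$.

\subsection{A domain with an obstacle}\label{ex_obst}

Take $\dot x=u$ on $D=B_3(0)\setminus\{(1,0)^\top\}\subset\R^2$, with $S_2=\emptyset$, $P=\|x\|^2$, $\rho=1/2$, and $x^0=(2,0)^\top$. The bounds in Assumptions~\ref{as_f}--\ref{as_P} and~\eqref{PL} hold on all of $D$, and $\{P\le\rho\}$ is a compact disc in $D$. Yet the solution moves along the $x_1$-axis and cannot reach $\{P<1\}$ without leaving $D$. So Corollary~\ref{cor_orig} is false without Assumption~\ref{as_sets}.

\section{Conclusion}

Under Assumptions~\ref{as_f}--\ref{as_sets} and the gradient inequality, the decay theorem of~\cite{GZ23} reduces to two facts. One period of the feedback is a gradient step with error $O(\eps^{3/2})$, and such a step cannot widen the gap $P-z$ once the gap exceeds a fixed threshold. The second fact does not depend on the form of the controls, so it applies to any sampled feedback that satisfies the conclusion of Lemma~\ref{lem_step}. Classical solutions of the closed-loop system are not covered.

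\appendix

\section{Auxiliary result}\label{app_aux}

\begin{lemma}\label{lem_box}
Let Assumptions~\ref{as_P} and~\ref{as_sets} hold. If $r>0$ and $P(\xi,s)+(M+L_{Pt})r<c$, then the cylinder $Q=\overline{B_r(\xi)}\times[s,s+r]$ lies in $\Omega$.
\end{lemma}

\begin{proof}
Join $(\xi,s)$ to $(y,t)\in Q$ by two segments meeting at $(y,s)$. The part of this path that lies in $\Omega$ is closed, because $\mathcal L_s$ is closed and $P(y,\cdot)$ is continuous when $y\in D$. On this part $P<c$ by~\eqref{lip}, so it is also open in the path. It contains $(\xi,s)$ and is therefore the whole path.
\end{proof}

\section{Proof of Lemma~\ref{lem_step}}\label{app_step}

Let $\eps\le1$. The constants in $O(\cdot)$ depend only on $n$, $m$, $M$, $\theta$, $\gamma$, and the $\kappa_{kl}$.

\medskip\noindent\emph{Step 1. The input.}
Write $u=b+v(t)$, where $b$ and $v$ are the two sums in~\eqref{ctrl}, and put
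\[
w(t)=\int_s^tv(\tau)\,d\tau=\mathrm{const}+\sum_{(k,l)\in S_2}\sqrt{\frac{2|a_{kl}|}{\omega_{kl}}}\,\big(\sign(a_{kl})\,e_k\sin\omega_{kl}t-e_l\cos\omega_{kl}t\big).
\]
On $[s,s+\eps]$, the functions $1$, $\cos\omega_{kl}t$, $\sin\omega_{kl}t$ are mutually orthogonal, and each sine and cosine has mean square $1/2$. Hence
\begin{equation}\label{area}
w(s)=w(s+\eps)=0,\qquad\int_s^{s+\eps}wv^\top dt=\eps\sum_{(k,l)\in S_2}a_{kl}\big(e_ke_l^\top-e_le_k^\top\big).
\end{equation}
Since $\|a\|\le\gamma Mg$ and $g\le M$, we also have
\[
b=O(g),\qquad u,v=O\big(\sqrt{g/\eps}\big),\qquad w=O(\sqrt{\eps g}).
\]
By Lemma~\ref{lem_box}, $\Omega$ contains the cylinder $Q$ with $r=\eta/(2M+2L_{Pt})$. In $Q$ the speed is $\|\dot x\|=O(\sqrt{g/\eps})$, so the distance covered in time $\eps$ is $O(\sqrt{\eps g})=O(\sqrt\eps)$. Choose $\eps_0$ so that this distance and $\eps$ are both less than $r$ for $\eps\le\eps_0$. Then the solution exists on $[s,s+\eps]$, its graph stays in $Q$, and~\eqref{move} holds.

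\medskip\noindent\emph{Step 2. The displacement $d=x(s+\eps)-\xi$.}
For $\varphi=f_k$ or $\varphi=L_{f_l}f_k$, the chain rule along the solution and Assumption~\ref{as_f} give
\begin{equation}\label{chain}
\frac{d\varphi}{dt}=\partial_t\varphi+\sum_i(b_i+v_i)L_{f_i}\varphi=O(\eps^{-1/2}).
\end{equation}
In $d=\sum_k\int_s^{s+\eps}(b_k+\dot w_k)f_k\,dt$, integrate the terms $\dot w_kf_k$ by parts. The boundary terms vanish by~\eqref{area}, so
\[
d=\int_s^{s+\eps}\Big(\sum_kb_kf_k-\sum_{k,l}w_kv_l\,L_{f_l}f_k\Big)dt-\int_s^{s+\eps}\sum_kw_k\Big(\partial_tf_k+\sum_lb_lL_{f_l}f_k\Big)dt.
\]
The second integral is $O(\eps^{3/2}(\theta+g))$, because $w=O(\sqrt\eps)$. In the first, replace $f_k$ and $L_{f_l}f_k$ by their values at $(\xi,s)$. By~\eqref{chain} this changes them by $O(\sqrt\eps)$. Their coefficients $b_k$ and $w_kv_l$ are $O(g)$, so the integral changes by $O(\eps^{3/2}g)$. By~\eqref{area} and~\eqref{coef}, it becomes
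\[
\eps\sum_{i\in S_1}a_if_i(\xi,s)+\eps\sum_{(k,l)\in S_2}a_{kl}[f_k,f_l](\xi,s)=\eps\mathcal F(\xi,s)a=-\eps\gamma\nabla P(\xi,s).
\]
Therefore
\begin{equation}\label{euler}
d=-\eps\gamma\nabla P(\xi,s)+O\big(\eps^{3/2}(g+\theta)\big),\qquad\text{and in particular}\quad d=O\big(\eps(g+\theta)\big).
\end{equation}

\medskip\noindent\emph{Step 3. The potential.}
The cylinder $Q\subseteq\Omega$ is convex, so Assumption~\ref{as_P} gives
\[
P(\xi+d,s+\eps)\le P(\xi+d,s)+\eps L_{Pt}\le P(\xi,s)+\nabla P(\xi,s)^\top d+\tfrac M2\|d\|^2+\eps L_{Pt}.
\]
Substituting~\eqref{euler} yields~\eqref{descent}.\qed

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

By~\eqref{gain}, we can write $\rho=\delta+2\eta$ with $\delta,\eta>0$ and $\gamma\mu\delta^\nu>L_{Pt}$. The function $z$ is nonincreasing with values in $[0,c-\rho]$, so
\begin{equation}\label{zstep}
z(t_j)-z(t)\le\eps\gamma\mu z(t_j)^\nu\quad\text{for }t\in[t_j,t_{j+1}].
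\end{equation}
Define the gap $E(t)=P(x(t),t)-z(t)$. We show by induction on $j$ that the solution exists up to time $t_j$ and that
\[
E(t_j)\le\delta+\eta.
\]
This holds for $j=0$, since $E(t_0)=0$. If it holds for $j$, then $P(x(t_j),t_j)\le c-\eta$, so for $\eps\le\eps_0$ Lemma~\ref{lem_step} extends the solution to $t_{j+1}$ within $\Omega$. By~\eqref{lip}, \eqref{move}, and~\eqref{zstep}, for small $\eps$,
\begin{equation}\label{jump}
E(t)-E(t_j)\le MC\sqrt{\eps M}+\eps L_{Pt}+\eps\gamma\mu c^\nu\le\eta\quad\text{for }t\in[t_j,t_{j+1}].
\end{equation}
If $E(t_j)\le\delta$, this already gives $E(t_{j+1})\le\delta+\eta$. If $E(t_j)>\delta$, then~\eqref{PL} and $\nu\ge1$ give
\[
\|\nabla P(x(t_j),t_j)\|^2\ge\mu\big(z(t_j)+\delta\big)^\nu\ge\mu z(t_j)^\nu+\mu\delta^\nu.
\]
Insert this into the leading term of~\eqref{descent} and add~\eqref{zstep}. The terms with $z(t_j)^\nu$ cancel, and for small $\eps$,
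\begin{equation}\label{drop}
E(t_{j+1})-E(t_j)\le-\eps\big(\gamma\mu\delta^\nu-L_{Pt}-C(M+\theta)^2\sqrt\eps\,\big)\le0.
\end{equation}
The conditions on $\eps$ in~\eqref{jump} and~\eqref{drop} involve neither $j$ nor the initial data, so the induction is complete. Finally, \eqref{jump} gives $E(t)\le\delta+2\eta=\rho$ for all $t\ge t_0$, which is~\eqref{main}.\qed

\section{Proof of Theorem~\ref{thm_stab}}\label{app_stab}

After adding a constant to $P$, $c$, and $c_0$, we may assume $P\ge0$. Locally Lipschitz maps are Lipschitz on compact sets, so Assumptions~\ref{as_f}--\ref{as_sets} hold with $\theta=L_{Pt}=0$. Apply Lemma~\ref{lem_step} with $\eta=c-c_0$, and take $\eps\le\eps_0$ with $C\sqrt\eps\le\gamma/2$. Write $x^j=x(t_j)$ and $g_j=\|\nabla P(x^j)\|$. By induction, the solution is well-defined, stays in $\mathcal L$, and satisfies
\[
P(x^{j+1})\le P(x^j)-\tfrac12\eps\gamma g_j^2,\qquad\|x(t)-x^j\|\le C\sqrt{\eps g_j}\quad\text{for }t\in[t_j,t_{j+1}].
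\]
Hence $P(x^j)$ converges and $g_j\to0$. Every limit point of $(x^j)$ in the compact set $\mathcal L$ is therefore critical, and the second inequality gives~I).

In case~II), attractivity follows from~I). Every minimizer of $P$ on $\mathcal L$ minimizes $P$ on the open set $D$ and is thus critical, so $x^*$ is the unique minimizer. As $x^0\to x^*$, we have $\sup_jP(x^j)=P(x^0)\to P(x^*)$. By compactness, $\sup_j\|x^j-x^*\|\to0$, and so $\sup_jg_j\to0$. The second inequality now gives $\sup_{t\ge t_0}\|x(t)-x^*\|\to0$ uniformly in $t_0$, which is stability.\qed

\begin{thebibliography}{99}

\bibitem{CLSS} Clarke, F.H., Ledyaev, Y.S., Sontag, E.D., Subbotin, A.I.: Asymptotic controllability implies feedback stabilization. IEEE Trans. Automat. Control \textbf{42}, 1394--1407 (1997)

\bibitem{CJSB} Cui, L., Jiang, Z.-P., Sontag, E.D., Braatz, R.D.: Perturbed gradient descent algorithms are small-disturbance input-to-state stable. arXiv:2507.02131 (2025)

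\bibitem{DSEJ} D\"urr, H.-B., Stankovi\'c, M.S., Ebenbauer, C., Johansson, K.H.: Lie bracket approximation of extremum seeking systems. Automatica \textbf{49}, 1538--1552 (2013)

\bibitem{GHZ26} Grushkovskaya, V., Hrani\v{c}kov\'a, M., Zuyev, A.: Hyperexponential stabilization of nonholonomic systems by oscillating controls. arXiv:2611.15324 (2026)

\bibitem{GZ19} Grushkovskaya, V., Zuyev, A.: Stabilization of non-admissible curves for a class of nonholonomic systems. In: Proc. 18th European Control Conference (2019). arXiv:1904.07052

\bibitem{GZ23} Grushkovskaya, V., Zuyev, A.: Motion planning and stabilization of nonholonomic systems using gradient flow approximations. arXiv:2301.07205 (2023). Journal version: Nonlinear Dynamics \textbf{111}, 21647--21671 (2023)

\bibitem{Kh} Khalil, H.K.: Nonlinear Systems, 3rd edn. Prentice Hall (2002)

\bibitem{KMD} Kim, S., Madden, L., Dall'Anese, E.: Online stochastic gradient methods under sub-Weibull noise and the Polyak--{\L}ojasiewicz condition. arXiv:2108.03285 (2021)

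\bibitem{KJ87} Kurzweil, J., Jarn\'{\i}k, J.: Limit processes in ordinary differential equations. Z. Angew. Math. Phys. \textbf{38}, 241--256 (1987)

\bibitem{Liu97} Liu, W.: An approximation algorithm for nonholonomic systems. SIAM J. Control Optim. \textbf{35}, 1328--1365 (1997)

\bibitem{Po63} Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. \textbf{3}, 864--878 (1963)

\bibitem{SS19} Suttner, R., Sun, Z.: Exponential and practical exponential stability of second-order formation control systems. arXiv:1909.04996 (2019)

\bibitem{Z16} Zuyev, A.: Exponential stabilization of nonholonomic systems by means of oscillating controls. SIAM J. Control Optim. \textbf{54}, 1678--1696 (2016)

\bibitem{ZG25} Zuyev, A., Grushkovskaya, V.: On classical solutions in the stabilization problem for nonholonomic control systems with time-varying feedback laws. arXiv:2503.18006 (2025)

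\end{thebibliography}
\end{document}
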